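# REMOVING EXTREMAL POINTS OF SMOOTH SYSTEMS WITH CONVEX CONSTRAINTS IN SEPARABLE HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

A transversality theorem is proved for systems $x\in\Omega$, $f(x)\in M$, where $f$ is a $C^1$ mapping from a separable Hilbert space into an arbitrary Banach space and $\Omega$, $M$ are arbitrary closed convex sets. All extended extremal points can be removed by a deformation of $f$ which is arbitrarily small together with its local Lipschitz constants. The deformed mapping is piecewise smooth, and the deformed system is metrically regular at every solution. No Fredholm, compactness or interiority conditions are imposed. When $\Omega$ is the whole space and $M$ is an affine subspace, the deformed mapping can be taken $C^\infty$. This gives Thom's transversality theorem in the fine $C^1$ topology for mappings on separable Hilbert space. Convexity of $M$ cannot be weakened to uniform prox-regularity.

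Keywords: extended extremality, transversality, metric regularity, constraint qualifications, Sard's theorem, prox-regular sets

Mathematics Subject Classification 2020:
Primary: 49J53, 90C48; Secondary: 49K27, 58B10.

## 1 Introduction.

Kruger [15] enlarged the class of extremal points of a system

$$x\in\Omega,\qquad f(x)\in M \tag{1}$$

so that a multiplier rule becomes sufficient as well as necessary. His $(f,\Omega,M)$-extremal points are the solutions near which (1) is not metrically regular. For smooth $f$ and convex sets they are the solutions violating Robinson's constraint qualification [19]. Such a point $x$ survives every deformation $\psi$ of $f$ which vanishes at $x$ together with its strict derivative (cf. [15, Proposition 7.3]).

We ask where this stability ends. If the slope of the deformation is small instead of zero, can all the extremal points be destroyed at once? Equivalently, can the regularity commonly assumed in infinite dimensional optimization always be restored by an arbitrarily small change of the data?

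In finite dimensions, results of this kind follow from Sard's theorem [12, 13, 21]. In Hilbert space that theorem fails [16], and its standard substitutes require Fredholm derivatives [1, 20]. With convex constraints it fails for very simple data. Take

$$\Omega=\{x\in L^2[0,1]:0\le x\le1\},\qquad f(x)=\|x-1/3\|^2,\qquad M=\{c\}.$$

At each characteristic function $x$ we have $\langle\nabla f(x),z-x\rangle\le0$ for all $z\in\Omega$. Hence (1) has an extremal point for every $c\in[1/9,4/9]$.

The approximate Sard theorems of [2, 3, 8] control the values of a deformation but not its slope. Approximation together with the derivative was obtained for finite dimensional targets and without constraint sets, by Moulis [17] on Hilbert space and by García-Bravo [11] on $c_0$. We know of no such result for general infinite dimensional targets or for general convex constraints.

Our main result, Theorem 6.1, answers the question affirmatively for every $C^1$ mapping from a separable Hilbert space into a Banach space and all closed convex $\Omega$ and $M$. The deformed mapping is piecewise smooth. The proof first eliminates the solutions at which infinitely many directions are degenerate. Each of the remaining directions is then treated by adding a minimum of smooth functions. The resulting concave corners create no new subgradients, and for this reason the nonconvex constructions of [15] are useful even though the original problem is smooth.

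Section 2 contains the definitions, and Section 3 describes extremal points through approximate multipliers. The two steps of the construction occupy Sections 4 and 5. The transversality theorems are proved in Section 6. Section 7 shows that $f$ cannot be merely Lipschitz and that $M$ cannot be merely prox-regular.

All spaces are real. $X$ is a separable Hilbert space with a fixed orthonormal basis $(e_n)$, finite or infinite. $X_n$ is the span of the basis vectors with indices at most $n$, and $Q_n$ is the orthogonal projection onto $X_n^\perp$. $Y$ is a Banach space and $U\subset X$ is open. We write $B_\rho(x)$ for a closed ball, $B_\rho=B_\rho(0)$, and $d_S$ for the distance to a set $S$. Closedness and local finiteness of subsets of $U$ are understood relative to $U$.

## 2 Extremal points and small deformations.

Let $\Omega\subset X$ and $M\subset Y$ be nonempty closed sets. They are convex unless stated otherwise. Let $g:U\to Y$ be locally Lipschitz. A point $x\in U$ is *feasible* if $x\in\Omega$ and $g(x)\in M$. Following [15], put

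$$\theta(S_1,S_2)=\sup\{r\ge0:B_r\subset S_1-S_2\},$$

$$\hat\theta_x(g,\Omega,M)=\liminf_{\substack{u\to x,\ u\in\Omega\\ v\to g(x),\ v\in M\\ \rho\to+0}}\frac{\theta\big(g(\Omega\cap B_\rho(u))-g(u),\,M-v\big)}{\rho}.$$

DEFINITION 2.1 [15] *A feasible point $x$ is $(g,\Omega,M)$-extremal if $\hat\theta_x(g,\Omega,M)=0$.*

A feasible point is not extremal exactly when the mapping $u\mapsto g(u)-M$, $u\in\Omega$, covers at a linear rate near $(x,0)$, that is, is metrically regular there. For $g\in C^1$ this is equivalent to Robinson's condition (see [5, 19])

$$0\in\operatorname{int}\big(g(x)+\nabla g(x)(\Omega-x)-M\big). \tag{2}$$

DEFINITION 2.2 *A gauge is a continuous function $\varepsilon:U\to(0,\infty)$. A locally Lipschitz mapping $\psi$ on $U$ is $\varepsilon$-small if*

$$\|\psi(x)\|+\operatorname{lip}\psi(x)\le\varepsilon(x) \tag{3}$$

*for all $x\in U$. Here $\operatorname{lip}\psi(x)$ is the infimum of the Lipschitz constants of $\psi$ on neighborhoods of $x$.*

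"Arbitrarily small" will mean $\varepsilon$-small for any prescribed gauge. On $C^1$ mappings, (3) defines the *fine $C^1$ topology*.

DEFINITION 2.3 *A continuous mapping $g$ is piecewise smooth if near each point there are finitely many $C^\infty$ mappings $g_j$ such that, for every $u$, the value $g(u)$ is one of the $g_j(u)$.*

Piecewise smooth mappings are locally Lipschitz and form a linear space.

Let $\mathcal S(U)$ consist of the real functions which are locally $C^\infty$ functions of $\|x\|^2$ and of finitely many continuous linear functionals. Let $\mathcal S(U,Y)$ consist of the mappings which are locally finite sums $\sum s_j(x)y_j$, with $s_j$ of class $\mathcal S$ and $y_j\in Y$.

Every open cover of $U$ admits a locally finite partition of unity $(\varphi_i)_{i\ge1}$ of class $\mathcal S$, where each $\varphi_i$ is Lipschitz on $X$ and is supported in a closed ball inside a member of the cover. Indeed, take $\varphi_i=\beta_i\prod_{j<i}(1-\beta_j)$, where the $\beta_i$ are radial bump functions equal to 1 on open balls covering $U$. We associate with this partition the sets

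$$C_i=\{\varphi_i\ge2^{-i}\},\qquad W_i=\{\varphi_i>0\}. \tag{4}$$

The bounded closed sets $C_i$ cover $U$, the family $(W_i)$ is locally finite, and $C_i$ is at a positive distance from $X\setminus W_i$.

These partitions have three standard consequences. A function locally bounded below by positive constants majorizes a gauge. There are arbitrarily small positive functions in $\mathcal S(U)$. For a closed set $C$ inside an open set $W\subset U$, there is a *cut-off function* in $\mathcal S(U)$ with values in $[0,1]$, equal to 1 near $C$ and supported in $W$.

We shall repeatedly use the following *patching* procedure. Call a property *stable* if each mapping having it retains it under all $\varepsilon$-small deformations, for some gauge depending on the mapping. Let $P_1,P_2,\dots$ be stable properties and let $(W_i)$ be a locally finite family of open sets. Suppose that at step $i$ the current mapping can be given property $P_i$ by an arbitrarily small deformation $\psi_i$ vanishing outside $W_i$. Let $\varepsilon_j$ be a gauge protecting $P_j$ after step $j$, and choose $\psi_i$ to be $2^{-i}\min(\varepsilon,\varepsilon_1,\dots,\varepsilon_{i-1})$-small. Then the locally finite sum $\sum\psi_i$ is $\varepsilon$-small and gives all the properties simultaneously. If $P_i$ concerns only the behavior near a closed subset of $W_i$, it suffices to construct $\psi_i$ on $W_i$ and multiply it by a cut-off function.

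## 3 Approximate multipliers.

The $\delta$-subdifferential of a real function $\varphi$ at $u$ is

$$\partial^-_\delta\varphi(u)=\Big\{p\in X:\ \liminf_{u'\to u}\frac{\varphi(u')-\varphi(u)-\langle p,u'-u\rangle}{\|u'-u\|}\ge-\delta\Big\}.$$

As in the strict subdifferentials of [15], we collect these sets over a neighborhood and do not take convex hulls.

DEFINITION 3.1 *A unit functional $y^*\in Y^*$ is a $\delta$-multiplier of $g$ at a feasible point $x$ if there are $u\in U\cap B_\delta(x)$ and $p\in\partial^-_\delta\langle y^*,g\rangle(u)$ such that*

$$\langle p,z-x\rangle-\langle y^*,m-g(x)\rangle\ge-\delta\big(1+\|z-x\|+\|m-g(x)\|\big) \tag{5}$$

*for all $z\in\Omega$, $m\in M$. Given a subset $\Lambda$ of the unit sphere of $Y^*$, a feasible point is $\Lambda$-singular if it has a $\delta$-multiplier in $\Lambda$ for every $\delta>0$. When $\Lambda$ is the whole sphere, the point is called singular.*

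If finitely many sets $\Lambda_j$ cover the sphere, every singular point is $\Lambda_j$-singular for some $j$.

The next lemma is a multiplier rule of a familiar type (cf. [14, 15]). We prove it because $Y$ need not be Asplund.

LEMMA 3.1 *Let $g=g_0+\psi$ near $x$, where $g_0\in C^1$ and $\psi$ is Lipschitz with values in a finite dimensional subspace $E\subset Y$. If $x$ is $(g,\Omega,M)$-extremal, then it is singular.*

Proof. There are $u_n\to x$ in $\Omega$, $v_n\to g(x)$ in $M$, $\rho_n\to+0$ and $b_n\ne0$ with $\eta_n:=2\|b_n\|/\rho_n\to0$ such that

$$a_n:=b_n+g(u_n)-v_n\notin g(\Omega\cap B_{\rho_n}(u_n))-M.$$

The function $d_M(g(\cdot)-a_n)$ is positive on $\Omega\cap B_{\rho_n}(u_n)$ and is at most $\|b_n\|$ at $u_n$. Ekeland's principle [9] gives $\bar u_n\in\Omega\cap B_{\rho_n/2}(u_n)$ which locally minimizes $d_M(g(u)-a_n)+\eta_n\|u-\bar u_n\|$ on $\Omega$.

Let $\ell_n$ be the affine approximation of $g_0$ at $\bar u_n$. For a sufficiently large $K$, independent of $n$, the convex Lipschitz function

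$$D(u,e)=d_M(\ell_n(u)+e-a_n)+2\eta_n\|u-\bar u_n\|+Kd_\Omega(u)$$

has a local minimum on the graph of $\psi$ at $(\bar u_n,\psi(\bar u_n))$. Apply the fuzzy sum rule [10] in the Hilbert space $X\times E$. Arbitrarily close to this point, there are a subgradient of $D$ and a Fréchet normal to the graph, the latter at some $(u'_n,\psi(u'_n))$, whose sum has norm at most $\eta_n$.

The subgradient has the form

$$\big(\nabla g_0(\bar u_n)^*y_n^*+r_n+\nu_n,\ y_n^*|_E\big),$$

where $\|r_n\|\le2\eta_n$, $\nu_n\in K\partial d_\Omega(u''_n)$ and $y_n^*\in\partial d_M(w_n)$. We may arrange that $u'_n,u''_n\to x$, $w_n\to g(x)$ and $w_n\notin M$. In particular $\|y_n^*\|=1$.

Since $\psi$ is Lipschitz and $\nabla g_0$ is continuous, the normal inequality gives $-\nu_n\in\partial^-_{\delta_n}\langle y_n^*,g\rangle(u'_n)$ with $\delta_n\to0$. Moreover, $\|\nu_n\|\le K$, $\langle\nu_n,z-u''_n\rangle\le0$ for $z\in\Omega$, and $\langle y_n^*,m-w_n\rangle\le0$ for $m\in M$. Thus (5) holds with $p=-\nu_n$ and with $\delta$ tending to zero. ∎

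If $g\in C^1$ and the $y_n^*$ are $\delta_n$-multipliers at $x$ with $\delta_n\to0$, then, uniformly in $z\in\Omega$ and $m\in M$,

$$\langle y_n^*,\,m-g(x)-\nabla g(x)(z-x)\rangle\le o(1)\,(1+\|z\|+\|m\|). \tag{6}$$

By the Robinson–Ursescu open mapping theorem [5], this is incompatible with (2). So the singular and the extremal points of a $C^1$ mapping coincide.

LEMMA 3.2 *The $\Lambda$-singular points of a locally Lipschitz mapping $g$ form a closed set. If a closed set $C$ contains none of them, there is a gauge $\varepsilon$ such that $C$ contains no $\Lambda$-singular point of $g+\psi$ whenever $\psi$ is locally Lipschitz and satisfies (3) on $C$.*

Proof. Suppose that $x_n\to x\in U$, that $x_n$ is $\Lambda$-singular for $g+\psi_n$, and that $\|\psi_n(x_n)\|+\operatorname{lip}\psi_n(x_n)\le1/n$. Then $x$ is feasible for $g$. Choose $\delta_n\le1/n$ so that $\psi_n$ is $2/n$-Lipschitz on $B_{2\delta_n}(x_n)$. Take a $\delta_n$-multiplier $y_n^*\in\Lambda$ of $g+\psi_n$ at $x_n$, with corresponding $u_n$ and $p_n$. Then $p_n\in\partial^-_{3/n}\langle y_n^*,g\rangle(u_n)$, and the $p_n$ are bounded. Hence (5) holds for $g$ at $x$ with $\delta$ tending to zero, and $x$ is $\Lambda$-singular for $g$.

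This proves the first assertion. It also shows that every point of $U$ has a neighborhood on which some positive constant serves as $\varepsilon$. A partition of unity gives the gauge. ∎

## 4 Reduction to finitely many directions.

DEFINITION 4.1 *A mapping is in normal form if*

$$g(x)=A(x)x+k(x),\qquad A\in\mathcal S(U,\mathcal L(X,Y)),\quad k\in\mathcal S(U,Y).$$

Such a mapping is $C^\infty$, and $\nabla g(x)-A(x)$ has finite rank. The following lemma is proved by the method of Moulis [17]; we need the particular form of the approximations.

LEMMA 4.1 *(i) Let $R\in C^1(U,Y)$ satisfy $\|\nabla R\|<\eta$, where $\eta$ is a constant. For every gauge $\delta$ there is $k\in\mathcal S(U,Y)$ with $\|k-R\|\le\delta$ and $\|\nabla k\|\le7\eta$.*

*(ii) Every $f\in C^1(U,Y)$ can be put in normal form by an arbitrarily small deformation.*

Proof. If local approximations $g_i$ of a mapping $R$ are glued by a partition of unity, then

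$$\nabla\sum\varphi_ig_i=\sum\varphi_i\nabla g_i+\sum\langle\nabla\varphi_i,\cdot\rangle(g_i-R). \tag{7}$$

The $\varphi_i$ are Lipschitz. Hence the last sum, and also $\sum\varphi_ig_i-R$, can be made smaller than a given gauge if each $g_i$ can be chosen arbitrarily uniformly close to $R$. Here the cover is taken so that the gauge is bounded away from zero on each member.

We first prove a local statement. Suppose that $\|\nabla R\|<\eta$ on an open ball $V'$, and let $V$ be the concentric open ball of half the radius. Then $R$ is a uniform limit on $V$ of mappings $k\in\mathcal S(V,Y)$ with $\|\nabla k\|\le6\eta$.

Take a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[4,\infty)$ and $|\chi'|\le1/2$. For small $t>0$ put

$$h(x)=\sum_{n\ge1}\chi\big(\|Q_{n-1}x\|^2/t^2\big)\langle x,e_n\rangle e_n.$$

The sum is locally finite, so $h\in\mathcal S(X,X)$. The coordinates of $x$ for which $\|Q_{n-1}x\|\le2t$ have total norm at most $2t$. Consequently $\|h(x)-x\|\le2t$ and $\|\nabla h\|\le1+(2/t)(2t)=5$. In particular $R\circ h\to R$ uniformly on $V$ as $t\to0$.

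Locally on $V$, the mapping $h$ takes values in a compact subset of some $X_n\cap V'$. On that subset $R|_{X_n}$ is approximated, together with its derivative, by polynomials $P$ with coefficients in $Y$. The mappings $P\circ h$ are of class $\mathcal S$, approximate $R\circ h$ arbitrarily well, and can be taken with derivatives bounded by $5\eta$. Gluing them by (7) proves the local statement.

A second gluing proves (i). For (ii), apply the local statement near each $x_0$ to $R(x)=f(x)-\nabla f(x_0)x$, with $\eta$ as small as required. It gives mappings $\nabla f(x_0)x+k(x)$ which are arbitrarily uniformly close to $f$ and whose derivatives are within $7\eta$ of $\nabla f$. Glue these by (7). ∎

DEFINITION 4.2 *An operator $A\in\mathcal L(X,Y)$ is thin if $\mathbb R_+(M-A\Omega)+E$ is of the first category in $Y$ for every finite dimensional subspace $E$.*

For a finite set $D\subset Y$ denote

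$$\Lambda_D=\{y^*:\ \|y^*\|=1,\ \langle y^*,y\rangle<1\text{ for all }y\in D\}.$$

LEMMA 4.2 *Let $g$ be in normal form. If $x$ is $\Lambda_D$-singular for every finite $D$, then $A(x)$ is thin.*

Proof. Fix a finite dimensional subspace $E$ and a vector $w\in Y$. Let $E'$ be spanned by $E$, $w$, $g(x)$, $A(x)x$ and the range of $\nabla g(x)-A(x)$. Taking for $D$ a basis of $E'$ multiplied by $\pm n$, we obtain $1/n$-multipliers $y_n^*$ which tend to zero on $E'$. By (6), the supremum of $y_n^*$ over

$$G_N=\{t(m-A(x)z)+e:\ 0\le t\le N,\ z\in\Omega\cap B_N,\ m\in M\cap B_N,\ e\in E\cap B_N\}$$

is at most $o(1)$. Its supremum over $B_r(w)$ is $r+o(1)$. Thus the closure of $G_N$ does not contain $B_r(w)$ for any $r>0$. Since $w$ is arbitrary, each $G_N$ is nowhere dense. ∎

PROPOSITION 4.1 *Let $g$ be in normal form. There is an arbitrarily small $\psi\in\mathcal S(U,Y)$ such that $g+\psi$ has no feasible point in the closure of $\{x:A(x)\text{ is thin}\}$.*

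Proof. Suppose first that $A_0$ is thin, that $\|A(x)-A_0\|<\tau$ on an open set $W\subset U$, and that $C\subset W$ is closed. Lemma 4.1(i) gives $h\in\mathcal S(W,X)$ with $\|\nabla h\|\le8$ and with $\|h(x)-x\|$ below any given gauge. Take an arbitrarily small positive $\varrho\in\mathcal S(W)$ and put

$$\psi_0(x)=(A(x)-A_0)(h(x)-x)+\varrho(x)c,\qquad c\in Y,\quad\|c\|\le1.$$

We can ensure, for all such $c$, that $\|\nabla\psi_0\|<10\tau$ and that $\|\psi_0\|$ is below any given gauge. On $W$ we have

$$g(x)+\psi_0(x)=A_0x+k_1(x)+\varrho(x)c,\qquad k_1\in\mathcal S(W,Y).$$

The values of $k_1$ lie in countably many finite dimensional subspaces $E_j$. By Baire's theorem, choose $c$ outside all the sets $\mathbb R_+(M-A_0\Omega)+E_j$. Then $g+\psi_0$ has no feasible point in $W$.

Absence of feasible points in a closed set is preserved by every deformation whose *values* are below a suitable gauge, whatever its derivative. We may therefore replace $\psi_0$ by its approximation on $W$ from Lemma 4.1(i), and multiply by a cut-off function. This gives $\psi_1\in\mathcal S(U,Y)$, supported in $W$, such that

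$$g+\psi_1\text{ has no feasible point in }C,\qquad\|\nabla\psi_1\|\le71\tau, \tag{8}$$

and $\|\psi_1\|$ is below any given gauge. The new mapping is in normal form with the same $A(\cdot)$.

Now let a gauge $\varepsilon$ be given. Choose the sets (4) so that $\varepsilon\ge\varepsilon_i>0$ on $W_i$ and $A(W_i)$ is a bounded subset of a space of operators of finite dimension $m_i$. Choose $\tau_i>0$ with $71\cdot2^{m_i}\tau_i\le2^{-i-1}\varepsilon_i$. Cover $A(W_i)$ by finitely many closed cubes $\Delta$ of a grid, so fine that the doubled open cubes $\Delta'$ have diameter less than $\tau_i$. Each operator belongs to at most $2^{m_i}$ doubled cubes.

For each $\Delta$ containing a thin operator, form the pair

$$C=C_i\cap A^{-1}(\Delta),\qquad W=W_i\cap A^{-1}(\Delta').$$

These pairs form a countable locally finite family. The union of the sets $C$ is closed and contains every $x$ for which $A(x)$ is thin. Apply (8) to the pairs in succession, choosing the values of the deformations as in the patching procedure, with total norm at most $\varepsilon/2$. By the choice of $\tau_i$, the norms of their derivatives also add up to at most $\varepsilon/2$. ∎

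## 5 Removing the multipliers in one direction.

The main step is a geometric statement about arbitrary sets. Let $S\subset X\times\mathbb R$ and $L>0$.

DEFINITION 5.1 *A differentiable function $q$ $L$-touches $S$ at $x$ if $(x,q(x))\in S$ and*

$$t\le q(x)+\langle\nabla q(x),z-x\rangle+L\|z-x\|^2\quad\text{for all }(z,t)\in S. \tag{9}$$

LEMMA 5.1 *Let $S_1,\dots,S_N\subset X\times\mathbb R$ be arbitrary, let $C\subset X$ be bounded, and let $L,\eta>0$. There are $C^\infty$ functions $q_\alpha$ on $X$ such that:*

*(a) the sets $O_\alpha=\{q_\alpha<0\}$ are locally finite in $X$ and cover $C$;*

*(b) on $O_\alpha$ one has $d_C\le\eta$ and $|q_\alpha|+\|\nabla q_\alpha\|\le\eta$;*

*(c) $q_\alpha$ does not $L$-touch any $S_j$ at a point of $O_\alpha$.*

Paraboloids alone cannot prove this lemma, since an infinite dimensional Hilbert space has no locally finite cover by bounded convex sets (Corson [6]). We shall add nonconvex terms to obtain local finiteness, and then linear terms to prevent these from creating touching points.

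Proof. Rescaling the last coordinate, we may assume that $L=1$. We start with an observation:

$(*)$ for a fixed center $a$, the function $\|x-a\|^2-\rho$ touches a given $S_j$ for at most one value of $\rho$.

Indeed, if it touches for $\rho$, then (9) says that $t\le\|z-a\|^2-\rho$ on $S_j$, with equality at some point. This determines $\rho$.

Put $K=10^5N$. Let $w>0$ be small, put $\delta=w/K$, and define

$$Z_j=\{z:\ (z,t)\in S_j\text{ for some }|t|\le3w^2\}.$$

A set is $w$-separated if its distinct points are at distance at least $w$. Call $z\in Z_j$ *$j$-narrow* if $Z_j\cap B_{10w}(z)$ contains no infinite $w$-separated set.

*Covering a neighborhood of the narrow points.* For each $j$ choose a maximal $w$-separated set of $j$-narrow points. Any ball of radius $5w$ contains only finitely many of the chosen points. At each chosen point $a$ take a function $\|x-a\|^2-\rho$ with $9w^2<\rho<16w^2$ which touches none of the sets $S_1,\dots,S_N$. This is possible by $(*)$. The negative sets of these functions are locally finite and cover all points within distance $2w$ of the set of narrow points. Keep those which meet $C$.

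It remains to cover the set $C'$ of points of $C$ at distance greater than $2w$ from the set of narrow points.

*Choice of centers and directions.* Let $C'_n$ consist of the $x\in C'$ for which $n$ is the first positive integer with $\|Q_nx\|\le2\delta$. Choose a finite $\delta$-net in the bounded set $(I-Q_n)C'_n\subset X_n$. Each point $s$ of this net is within $2\delta$ of a point of $C'$.

Fix $n$ and $s$. Call $j$ *wide* if $Z_j\cap B_{12w}(s)$ contains an infinite $w$-separated set. We claim that there is $\xi\perp X_n$ with $\|\xi\|\le1$, and that there are $z_j^\pm\in Z_j\cap B_{12w}(s)$, such that

$$\pm\langle\xi,z_j^\pm\rangle\ge\frac{w}{240N}\quad\text{for every wide }j. \tag{10}$$

For each wide $j$ take a $w$-separated sequence in $Z_j\cap B_{12w}(s)$ converging weakly to some $\bar z_j$. The differences between its terms and $\bar z_j$ are weakly null. With at most one exception, their norms lie between $w/2$ and $24w$. Let $Q$ be the projection onto the orthogonal complement of $X_n+\operatorname{span}\{\bar z_j\}$. By weak convergence we can successively choose terms $z_j^\pm=\bar z_j+u_j^\pm$ so that all mutual inner products of the $u_j^\pm$, and all norms $\|Qu_j^\pm-u_j^\pm\|$, are as small as we wish. Then

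$$\xi_0=Q\sum_{j\text{ wide}}(u_j^+-u_j^-)$$

satisfies $\|\xi_0\|\le48Nw$ and $\pm\langle\xi_0,z_j^\pm\rangle\ge w^2/5$. Take $\xi=\xi_0/(48Nw)$. If no index is wide, this gives $\xi=0$.

*The remaining functions.* Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$. Put $\sigma_1=0$ and

$$\sigma_n(x)=17\delta^2\chi(\|Q_{n-1}x\|/\delta),\qquad n\ge2.$$

Thus $\|\nabla\sigma_n\|\le34\delta\le w$. To the pair $(n,s)$ assign the two functions

$$q_\pm(x)=\|x-s\|^2\mp Kw\langle\xi,x\rangle-\rho+\sigma_n(x).$$

By $(*)$, we can choose $\rho\in(9\delta^2,16\delta^2)$ so that the paraboloids $q_\pm-\sigma_n$ touch none of the $S_j$.

If $x\in C'_n$, then $\sigma_n(x)=0$ and $\|x-s\|^2\le5\delta^2$ for some $s$ in the net. So one of $q_\pm(x)$ is negative. Next, every point of $X$ has a neighborhood on which $\|Q_{n_0}x\|<\delta/K^2$ for some $n_0\ge1$. On that neighborhood, all the functions with $n>n_0$ satisfy

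$$q_\pm\ge-\delta^2-\rho+17\delta^2>0.$$

This proves (a). Since $\xi\perp s$, the inequality $q_\pm(x)<0$ implies $\|x-s\|\le2Kw$. Hence (b) holds for both families if $w$ is small enough.

To prove (c), suppose that $q=q_\pm$ touches $S_j$ at a point $x$ with $q(x)<0$. If $n=1$ or $\|Q_{n-1}x\|\ge2\delta$, then $\sigma_n$ and $\nabla\sigma_n$ vanish at $x$. This contradicts the choice of $\rho$.

Otherwise $Kw|\langle\xi,x\rangle|\le2w^2$. Together with $q(x)<0$, this gives

$$\|x-s\|\le3w/2,\qquad -3w^2\le q(x)<0.$$

So $x\in Z_j$, and $x$ is within $2w$ of a point of $C'$. Consequently $x$ is not $j$-narrow, and $j$ is wide. Take $z=z_j^\pm$ and $t\ge-3w^2$ with $(z,t)\in S_j$. We have $\|z-x\|\le14w$, and (10) gives $\pm Kw\langle\xi,z-x\rangle\ge398w^2$. Therefore

$$q(x)+\langle\nabla q(x),z-x\rangle+\|z-x\|^2\le(3w+w)14w-398w^2+196w^2<t.$$

This contradicts (9). ∎

For $y\in Y$ denote $\Lambda^y=\{y^*:\|y^*\|=1,\ \langle y^*,y\rangle\ge1\}$.

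PROPOSITION 5.1 *Let $g:U\to Y$ be piecewise smooth and let $y\in Y$. There is an arbitrarily small piecewise smooth real function $q$ on $U$ such that $g+qy$ has no $\Lambda^y$-singular points.*

Proof. Let a gauge $\varepsilon$ be given. Choose the sets (4) so that $W_i$ lies in an open ball $V_i\subset U$ with two properties: $\varepsilon$ is bounded away from zero on $V_i$, and $g$ is a selection on $V_i$ of finitely many smooth mappings $g_j$ with $L_i$-Lipschitz derivatives. For $z\in V_i$ put $J(z)=\{j:g_j(z)=g(z)\}$.

Apply Lemma 5.1 to $C_i$, the constant $L_i$ and the finitely many sets

$$S_J=\{(z,t):\ z\in\Omega\cap V_i,\ J(z)=J,\ g(z)+ty\in M\}.$$

Take $\eta$ smaller than $\inf_{V_i}\varepsilon$ and than the distance from $C_i$ to $X\setminus W_i$. Collect the functions $q_\alpha$ obtained for all $i$. Their negative sets form a locally finite cover of $U$. Hence $q=\min_\alpha q_\alpha$ is negative, is locally a minimum of finitely many smooth functions, and is $\varepsilon$-small.

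Suppose that $x$ is $\Lambda^y$-singular for $G=g+qy$. Take $1/n$-multipliers $y_n^*\in\Lambda^y$, with corresponding $u_n$ and $p_n$. Passing to a subsequence, we have $q(u_n)=q_\alpha(u_n)$ for a fixed $\alpha$, and hence $q_\alpha(x)=q(x)<0$. Let $i$ be the index from which $q_\alpha$ came, and let $J=J(x)$. Then $(x,q_\alpha(x))\in S_J$. By Lemma 5.1(c), there is $(z,t)\in S_J$ such that, with $v=z-x$,

$$\kappa:=t-q_\alpha(x)-\langle\nabla q_\alpha(x),v\rangle-L_i\|v\|^2>0.$$

For large $n$ we have $J(u_n)\subset J$. Also $q\le q_\alpha$, with equality at $u_n$, and $\langle y_n^*,y\rangle>0$. The subgradient inequality at $u_n$ in the direction $v$ therefore gives

$$\langle p_n,v\rangle\le\max_{j\in J}\langle y_n^*,\nabla g_j(x)v\rangle+\langle y_n^*,y\rangle\langle\nabla q_\alpha(x),v\rangle+o(1).$$

Every $g_j$ with $j\in J$ agrees with $g$ at both $x$ and $z$. So the maximum is at most $\langle y_n^*,g(z)-g(x)\rangle+L_i\|v\|^2$. With $m=g(z)+ty\in M$, we obtain

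$$\langle p_n,v\rangle-\langle y_n^*,m-G(x)\rangle\le L_i\|v\|^2-\langle y_n^*,y\rangle\big(\kappa+L_i\|v\|^2\big)+o(1)\le-\kappa+o(1).$$

This contradicts (5). ∎

## 6 The Transversality Theorem.

THEOREM 6.1 *Let $U$ be an open subset of a separable Hilbert space $X$, let $Y$ be a Banach space, and let $\Omega\subset X$, $M\subset Y$ be closed convex sets. For every $f\in C^1(U,Y)$ and every gauge $\varepsilon$ there is a piecewise smooth $g:U\to Y$ such that $g-f$ is $\varepsilon$-small and there are no $(g,\Omega,M)$-extremal points.*

Proof. By Lemma 4.1(ii) and Proposition 4.1, an arbitrarily small deformation turns $f$ into a mapping $g_0$ in normal form for which $A(x)$ is not thin at any feasible point.

By Lemma 4.2, every point of $U$ fails to be $\Lambda_D$-singular for some finite $D$. By Lemma 3.2, the same $D$ serves on a neighborhood. We can thus choose the sets (4) and finite sets $D_i\subset Y$ so that $C_i$ contains no $\Lambda_{D_i}$-singular point of $g_0$. Lemma 3.2 and local finiteness give a single gauge protecting all these properties. We keep the total remaining deformation below it.

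For each pair $(i,y)$ with $y\in D_i$, absence of $\Lambda^y$-singular points in $C_i$ is a stable property. By Proposition 5.1, any piecewise smooth mapping acquires it after an arbitrarily small deformation $\chi qy$, where $\chi$ is a cut-off function for $C_i\subset W_i$. Patching gives a piecewise smooth $g$ having all these properties.

The sets $\Lambda_{D_i}$ and $\Lambda^y$, $y\in D_i$, cover the unit sphere of $Y^*$. Hence no $C_i$ contains a singular point of $g$. Locally, $g-g_0$ is Lipschitz and has finite dimensional range. By Lemma 3.1, $g$ has no extremal points. ∎

The conclusion is itself stable, by Milyutin's theorem that a Lipschitz perturbation decreases the covering rate by at most its Lipschitz constant [7]. Thus, in the topology defined by (3), every $C^1$ mapping lies in the closure of the open set of locally Lipschitz mappings without extremal points.

As in any transversality theorem, the deformation may destroy degenerate solutions. It can, however, be confined to any given neighborhood of the extremal set of $f$. Let $\chi$ be a cut-off function supported in that neighborhood and equal to 1 near the extremal set. If $g-f$ is small enough, Lemmas 3.1 and 3.2 show that the piecewise $C^1$ mapping $f+\chi(g-f)$ has no extremal points.

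Theorem 6.1 also holds when $\Omega$ and $M$ are finite unions of closed convex sets. An extremal point for the unions is extremal for some pair of their members. In the proof, one applies Proposition 4.1 to each pair in turn, which does not change $A(\cdot)$, and then includes the directions for all the pairs in the patching.

We do not know whether $g$ can be taken $C^1$ for arbitrary convex sets. For equations it can.

THEOREM 6.2 *If, in Theorem 6.1, $\Omega=X$ and $M$ is a closed affine subspace, then $g$ can be taken of class $C^\infty$.*

Proof. We may assume that $M$ is a linear subspace. Take $g_0$ as above. At a feasible point, $A(x)X+M+E$ is of the second category for some finite dimensional $E$. By the open mapping theorem it equals $Y$. Enlarging $E$, we get

$$\nabla g_0(x)X+M+E=Y. \tag{11}$$

This condition persists at nearby points and under small smooth deformations, and so does infeasibility. By patching, it is enough to treat a $C^\infty$ mapping $g_0$ satisfying (11) on an open set $W$, with a fixed $E$. We may assume that $E\cap M=\{0\}$.

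Let $\Pi:Y\to Y/(M+E)$ be the quotient mapping, and let $P:Y\to E$ be a bounded projection vanishing on $M$. Then $\Pi g_0$ is a submersion, so $Z=(\Pi g_0)^{-1}(0)$ is a closed smooth submanifold of $W$. Deformations with values in $E$ do not change $Z$. By (2), it remains to make $0$ a regular value of $Pg_0|_Z$ by such a deformation.

Patching once more, we may work in a chart in which $Z$ is an open part of a closed subspace of $X$. Since $\dim E<\infty$, mappings into $E$ in normal form are of class $\mathcal S$. By Lemma 4.1(ii), we may replace $Pg_0$ by such a mapping $k$. Take an arbitrarily small positive $\varrho$ of class $\mathcal S$.

On $Z$, the mapping $k/\varrho$ is locally of the form $G(a,\|b\|^2)$. Here $x=a+b$ is an orthogonal decomposition, $a$ ranges over a finite dimensional space, and $G$ is $C^\infty$. Its critical values are critical values of $(a,r)\mapsto G(a,r^2)$. By Sard's theorem and separability they form a null set. Choose a regular value $c$ with $\|c\|\le1$. Then $0$ is a regular value of $(k-\varrho c)|_Z$. ∎

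A *closed $C^1$ submanifold* of $Y$ is a closed set which, near each of its points, is carried onto an open part of a closed subspace by a local $C^1$ diffeomorphism of $Y$. The next statement is Thom's transversality theorem without a Fredholm condition.

COROLLARY 6.1 *Let $U$ be open in a separable Hilbert space $X$, and let $M$ be a closed $C^1$ submanifold of a Banach space $Y$. The mappings $f$ satisfying*

$$\nabla f(x)X+T_{f(x)}M=Y\quad\text{whenever }f(x)\in M$$

*form an open dense subset of $C^1(U,Y)$ in the fine $C^1$ topology.*

Proof. Surjective operators form an open set, so the validity of this condition on a closed subset of $U$ is preserved by small $C^1$ deformations. This gives openness.

For density, choose the sets (4) so that $f$ and all its sufficiently small deformations map each $W_i$ either into $Y\setminus M$ or into the domain of one chart $\Phi_i$. In the second case apply Theorem 6.2 on $W_i$ to the composition of $\Phi_i$ with the current mapping. Composition with $\Phi_i^{-1}$ is continuous in the fine $C^1$ topology, so we obtain an arbitrarily small deformation which is transversal on $W_i$. Patching completes the proof. ∎

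## 7 Some Examples.

Smoothness of $f$ is needed in Theorem 6.1 even on the real line.

EXAMPLE 7.1 Let $S\subset\mathbb R$ be a measurable set such that both $S$ and its complement have positive measure in every interval. Let $f$ be Lipschitz, with $f'=1$ almost everywhere on $S$ and $f'=-1$ almost everywhere off $S$. Take $\Omega=\mathbb R$ and $M=\{c\}$, where $c$ lies strictly between two values of $f$. Every sufficiently small deformation of $f$ takes the value $c$ and is monotone on no interval. Its local extrema are therefore dense, and all its feasible points are extremal.

Convexity of $M$ is needed for a less obvious reason. A closed set $M$ in a Hilbert space is *uniformly prox-regular* (see [18]) if there is a constant $\lambda$ such that

$$\langle\nu,m'-m\rangle\le\lambda\|\nu\|\,\|m'-m\|^2 \tag{12}$$

for all $m,m'\in M$ and all Fréchet normals $\nu$ to $M$ at $m$. Convex sets correspond to $\lambda=0$.

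THEOREM 7.1 *There are separable Hilbert spaces $X$, $Y$, a linear isometric embedding $f:X\to Y$, a compact convex set $\Omega\subset X$ and a uniformly prox-regular set $M\subset Y$ with the following property. For every $\psi:\Omega\to Y$ with supremum norm and Lipschitz constant at most $1/100$, the mapping $f+\psi$ has feasible points, and all of them are extremal.*

Proof. Put $r_j=2^{-j}$, $j\ge1$. Let $X$ be the Hilbert sum of Euclidean spaces $\mathbb R^{n_j}$, with $n_j$ to be chosen below. Let $Y=X\times\ell_2$ and $f(x)=(x,0)$. Take a sequence $(p_i)$ dense in $B_2\subset X$, and let $A(z)$ be the diagonal operator on $\ell_2$ with entries $\|z-p_i\|^2$. Define

$$\Omega=\prod_j r_jn_j^{-1/2}[-1,1]^{n_j},\qquad M=\{(z,A(z)b):\ \|z\|\le2,\ \|b\|\le1\}.$$

The set $\Omega\subset B_1$ is compact and convex. The set $M$ is closed, because $A$ is norm continuous and the unit ball of $\ell_2$ is weakly compact.

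*Prox-regularity.* Let $z,z'\in B_2$, $d=z'-z$, and $z_t=z+td$ for $0\le t\le1$. For a unit vector $a\in\ell_2$ put $u=A(z_t)a$ and $v=(2a_i\langle z_t-p_i,d\rangle)_i$. Then $\|v\|^2\le4\|d\|^2\langle a,u\rangle\le4\|d\|^2\|u\|$. Expanding the diagonal entries at $z_t$, we get

$$\begin{aligned}(1-t)\|A(z)a\|+t\|A(z')a\|&\le(1-t)\|u-tv\|+t\|u+(1-t)v\|+t\|d\|^2\\&\le\big(\|u\|^2+t\|v\|^2\big)^{1/2}+t\|d\|^2\le\|A(z_t)a\|+3t\|d\|^2.\end{aligned}$$

The function $a\mapsto\|A(z)a\|$ is the support function of $A(z)B_1$. Hence $d_M((1-t)m+tm')\le3t\|m'-m\|^2$ for $m,m'\in M$. Letting $t\to0$ gives (12) with $\lambda=3$.

Write $\psi=(\alpha,\beta)$, $g=f+\psi$, $T(x)=x+\alpha(x)$ and $\varepsilon=1/100$.

*Extremality.* Let $x$ be feasible, and suppose that $B_r\subset g(\Omega\cap B_\rho(x))-M$. Applying this inclusion to $r$ times the $i$th coordinate vector of the factor $\ell_2$, we obtain

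$$r\le\sup_\Omega|\beta_i|+\big(2\rho+\|T(x)-p_i\|\big)^2.$$

Let $i\to\infty$ along a subsequence with $p_i\to T(x)$. Since $\beta(\Omega)$ is compact, the first term tends to zero. Thus $r\le4\rho^2$, and $\hat\theta_x(g,\Omega,M)=0$.

*Feasibility.* Let $\xi$ be a random vertex of $\Omega$ with independent equiprobable signs. Consider the events

$$G_{ij}=\{\|T(\xi)-p_i\|\le r_j/4\}.$$

Two vertices in $G_{ij}$ are at distance at most $r_j$, so they differ in at most $n_j/4$ signs of block $j$. By Hoeffding's inequality, the probability of $G_{ij}$, conditional on all the other blocks, is at most $e^{-n_j/8}$.

Let $R_j$ be the operator of averaging over independent reversals of the signs in block $j$, each reversal having probability $\pi_j=r_j^4/4$. The mean square displacement is $r_j^6$, so $\|R_j\beta-\beta\|\le\varepsilon r_j^3$ at every vertex. Bonami's inequality [4] states that, for real functions $u$ of block $j$,

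$$\|R_ju\|_{L^{s_j}}\le\|u\|_{L^2},\qquad s_j=1+(1-2\pi_j)^{-2}>2.$$

Choose $n_j$ so large that $\exp\big(-n_j(1-2/s_j)/8\big)\le r_j^6$. This choice does not depend on $\psi$. Hölder's inequality in block $j$, followed by averaging over the other blocks, gives

$$\mathbb E\big[\mathbf 1_{G_{ij}}(R_j\beta_i)^2\big]\le r_j^6\,\mathbb E\beta_i^2.$$

Summing over $i$ and using the bound on $R_j\beta-\beta$, we obtain

$$\sum_i\mathbb E\big[\mathbf 1_{G_{ij}}\beta_i^2\big]\le4\varepsilon^2r_j^6.$$

Since $\|T(\xi)-p_i\|^{-4}\le8^4\big(1+\sum_jr_j^{-4}\mathbf 1_{G_{ij}}\big)$, it follows that

$$\mathbb E\sum_i\frac{\beta_i(\xi)^2}{\|T(\xi)-p_i\|^4}\le8^4\varepsilon^2\Big(1+4\sum_jr_j^2\Big)=\frac73\,8^4\varepsilon^2<1,$$

where $0/0$ is read as $0$. At some vertex $x$ the sum is therefore at most 1. This means that $\beta(x)\in A(T(x))B_1$. As $\|T(x)\|\le2$, we conclude that $g(x)\in M$. ∎
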